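\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Def}{\operatorname{Def}}
\newcommand{\Est}{\mathsf{Est}}

\title{Federated Convex Learning in High Dimension:\\
The Optimal Trade-off between Privacy, Communication, and Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study empirical risk minimization with convex Lipschitz losses in $\bbR^d$. There are $m$ clients, each holding $r$ data points and uploading $B$ bits on average over the whole protocol, and we require $(\eps,\delta)$-differential privacy in the shuffled model. When $d$ exceeds a fixed polynomial in $m$ and $B/d$, we show that the minimax excess risk is, up to logarithmic factors,
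\[
\min\Big\{1,\ \frac{\sqrt d}{mr\eps}+\min\Big\{\sqrt{\frac{d}{mB}},\ \frac{d}{B\sqrt m}\Big\}\Big\}.
\]
The main result is the lower bound for $B>d$: excess risk $\alpha\ll1/\sqrt m$ requires $\Omega(d\sqrt m/\alpha)$ uploaded bits in total. This holds for every interactive protocol, private or not, with no restriction on messages, local computation or the number of rounds. The same argument gives $\Omega(d\sqrt{m\kappa})$ bits for quadratic losses with condition number $\kappa\gg m$. Thus the oracle lower bounds for finite sums remain true for bit complexity, multiplied by the dimension, and federated learning can cost polynomially more than mean estimation. We match the lower bound with a variance-reduced primal--dual protocol in the shuffled model.
\end{abstract}

\section{Introduction}

In federated learning, a server fits a model to data that stays with $m$ clients. Client $i$ holds data points $x_{i1},\dots,x_{ir}$, and the goal is to solve
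\begin{equation}\label{eq:erm}
\min_{\theta\in\calC}\Big(F(\theta):=\frac1{mr}\sum_{i=1}^m\sum_{j=1}^r f(\theta;x_{ij})\Big).
\end{equation}
Here $\calC$ is a closed convex subset of the Euclidean unit ball of $\bbR^d$, and $f(\cdot;x):\bbR^d\to\bbR$ is convex and $1$-Lipschitz. We write $n=mr$. The \emph{excess risk} of an output $\hat\theta$ is $F(\hat\theta)-\min_\calC F$. We would like it to be small, while the data stays private and the clients upload few bits.

Girgis, Data, Diggavi, Kairouz and Suresh~\cite{GDDKS} posed this three-way problem in the shuffled model. They reached the accuracy of a trusted curator, about $\sqrt d/(n\eps)$, with compressed gradients. Their lower bounds, and the sharper ones that followed, concern a single mean estimation. A learning algorithm estimates many means, or may do something else altogether. So these bounds do not say how many bits \emph{learning} requires.

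The question is hardest when each client can afford more than $d$ bits. The error of mean estimation then decays exponentially in $B/d$, whereas the guarantees of first-order methods decay polynomially. Oracle lower bounds do not explain this gap. A client knows its whole loss function, and may send hashes, sketches, or the results of arbitrary local computations. We show that in high dimension none of this helps. Our contributions are the following.
\begin{itemize}
\item We prove that every protocol with $B\ge d$ bits per client has excess risk $\Omega(d/(B\sqrt m))$, provided that $d$ is at least a fixed polynomial in $m$ and $B/d$. No logarithmic factor is lost. We prove the corresponding bound for smooth, strongly convex losses as well.
\item We give a shuffled protocol that attains this risk plus that of a trusted curator, up to logarithmic factors. This determines the trade-off in high dimension. It has three regimes: the risk falls as $B^{-1/2}$, then as $B^{-1}$, and then stops at the privacy floor.
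\item We introduce a method for lower bounds against protocols with unlimited rounds. It shows that knowledge of a long chain of matrix--vector products advances by $O(1)$ links per $md$ uploaded bits, although all links use the same matrices.
\end{itemize}

\subsection{Related Work}

\subsubsection{Communication and Privacy}
For Euclidean gradients, the algorithm of~\cite{GDDKS} reaches the central rate with $n^2$ messages of $\Theta(d)$ bits each. Later randomizers reduce the message length to polylogarithmic~\cite{CKO,FT}. The cost of one mean estimation in the shuffled model is studied in~\cite{CSOK,GD,AFNNTZ}. Inside stochastic gradient descent (SGD), these tools give excess risk $\alpha$ with about $d/\alpha^2$ bits in total. Salgia et al.~\cite{SPCZ} study a stochastic model in which the sample losses need not be convex. Their communication lower bound concerns accuracies below $d^{-1/2}$, which is the opposite regime to ours.

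\subsubsection{Lower Bounds for Distributed Optimization}
Tsitsiklis and Luo~\cite{TL} initiated the study of the bit complexity of convex optimization. At our accuracies, the published bounds for unrestricted protocols that we know of are at most $md$, up to logarithmic factors~\cite{TL,BGMNW,KA}. Bounds quadratic in $d$ are known for solving linear systems exactly~\cite{VWW}.

Other lower bounds restrict the algorithm. They assume that iterates stay in a linear span~\cite{AS,LZ}, that messages pass through a prescribed class of compressors~\cite{HHY}, or that the losses are seen through an oracle~\cite{WS,MT}. The closest result is that of Woodworth and Srebro~\cite{WS}. They show that a sum of $m$ functions needs $\Omega(\sqrt m/\alpha)$ gradient or proximal queries in the Lipschitz case, and $\Omega(\sqrt{m\kappa})$ in the smooth, strongly convex case. We obtain $d$ times these quantities, in bits, without an oracle.

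\subsubsection{Sources of the Techniques}
Our hard instance contains Nesterov's tridiagonal chain~\cite{Nes} in a random basis. Random matrices serve as hard instances for matrix--vector queries in~\cite{BHSW}, and we expose the chain by successive conditioning as in~\cite{Bol}. Lemma~\ref{lem:regular} is an entropic relative of presampling~\cite{Unr} and of density-restoring partitions~\cite{GPW}. The main new step is Lemma~\ref{lem:phase}.

Without privacy, the upper bound of about $\sqrt m/\alpha$ vectors is known~\cite{WS}; see~\cite{LKQR} for acceleration with compression. Our protocol combines the iteration of Chambolle and Pock~\cite{CP} with the anchors of~\cite{CJST,AM}. Its mean estimator uses Poisson noise~\cite{GKMP} and encodes the input in the parameter of the noise distribution, as in~\cite{COK}.

\paragraph{Organization.} Section~\ref{sec:prelim} gives the model and the results we quote. Section~\ref{sec:main} states our theorems. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:upper} analyzes the protocol, and Section~\ref{sec:disc} discusses what remains open.

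\section{Preliminaries}\label{sec:prelim}

\subsection{Protocols and Communication}
\begin{defn}[Protocol]\label{def:protocol}
A protocol uses random coins that are independent of the data. Each uploaded bit is a function of the sender's data, the coins, and all earlier uploaded bits. The next sender, the decision to stop, and the output are functions of the coins and the uploaded bits. The protocol has \emph{budget $B$} if, on every dataset, the expected total number of uploaded bits is at most $mB$.
\end{defn}
This is the blackboard model, so messages from the server are free. With the coins fixed, the inputs that produce a given prefix of the transcript form a product set. Hence conditioning on a prefix keeps independent inputs independent. We call this the \emph{rectangle property}.

\subsection{Differential Privacy in the Shuffled Model}
In each round of a \emph{shuffled protocol}, the server makes a broadcast and the participating clients upload self-delimiting lists of messages. The server sees only the multiset of all these messages. This is a special case of Definition~\ref{def:protocol}, also when clients are sampled at random. The protocol is $(\eps,\delta)$-DP if the server's view satisfies $\Pr[\mathrm{view}\in E]\le e^\eps\Pr[\mathrm{view}'\in E]+\delta$ for all events $E$ and all pairs of datasets that differ in one data point. Throughout, $0<\eps\le1$ and $0<\delta<1$.

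\begin{lemma}[\cite{BST}]\label{lem:bst}
For $\delta=o(1/n)$, every $(\eps,\delta)$-DP algorithm for linear $1$-Lipschitz losses on the unit ball has expected excess risk $\Omega(\min\{1,\sqrt d/(n\eps)\})$ on some dataset.
\end{lemma}
\begin{lemma}[\cite{Mir}]\label{lem:rdp}
Bounds on the R\'enyi divergence of order $q>1$ between neighboring datasets add under adaptive composition. A bound $\rho$ implies $(\rho+\ln(1/\delta)/(q-1),\delta)$-DP.
\end{lemma}
\begin{lemma}[Split and mix~\cite{IKOS,BBGN}]\label{lem:ikos}
Let each of $m$ clients split an element of $\mathbb Z_M$ into $O(\log(mM/\gamma))$ uniformly random additive shares. For any two input vectors with the same sum, the multisets of all shares are within total variation distance $\gamma$.
\end{lemma}

\subsection{Entropy and Concentration}
Information is measured in nats. We identify a subspace with the orthogonal projection onto it, and $U+W$ denotes the span of two subspaces. We use the variational inequality
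\begin{equation}\label{eq:dv}
\E_\nu\, g\le D(\nu\|\mu)+\ln\E_\mu e^{g}.
\end{equation}
Let $z$ be a uniform unit vector in a subspace of dimension at least $d/2$, and let $W$ be a fixed subspace. Let $a$ be a Beta variable whose two parameters sum to at least $d/4$. Then
\begin{equation}\label{eq:mgf}
\E\exp\big(\tfrac d8\|Wz\|^2\big)\le2^{\dim W/2},\qquad
\E\exp\big(\tfrac d4(a-\E a)^2\big)\le\sqrt2 .
\end{equation}
For the first bound, write a standard Gaussian vector in the subspace as $g=\|g\|z$. Then $\E e^{\|Wg\|^2/4}\le2^{\dim W/2}$, and we apply Jensen's inequality to $\|g\|^2$. The second bound holds because $\mathrm{Beta}(s,t)$ is sub-Gaussian with variance proxy $1/(4(s+t+1))$~\cite{MA}.

\section{Main Results}\label{sec:main}

\subsection{Optimization}
Define
\[
\Psi(B)=\min\Big\{1,\ \sqrt{\frac d{mB}},\ \frac d{B\sqrt m}\Big\}.
\]
\begin{theorem}[Lower bound]\label{thm:lower}
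There is an absolute constant $c_1$ with the following property. Let $m\ge2$, $r\ge1$, $B>0$ and $d\ge(m(1+B/d))^{c_1}$. There is a convex $1$-Lipschitz loss, with $\calC$ the unit ball, for which every protocol with budget $B$ has expected excess risk $\Omega(\Psi(B))$ on some dataset.
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $d\ge m\ge2$ and $q=1+\lceil2\eps^{-1}\ln(2/\delta)\rceil$. For every integer $1\le T\le n/(10q\sqrt d)$, there is a shuffled protocol for~\eqref{eq:erm} with the following guarantees.
\begin{enumerate}
\item \textbf{Privacy:} it is $(\eps,\delta)$-DP.
\item \textbf{Communication:} it has budget $O\big(d\min\{T^2/m,\,T/\sqrt m\}\log^2(dT/\delta)\big)$.
\item \textbf{Convergence:} its expected excess risk is $O(1/T)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[The trade-off]\label{thm:tradeoff}
Under the ass/ of Theorem~\ref{thm:lower} and for $\delta=o(1/n)$, consider $(\eps,\delta)$-DP shuffled protocols with budget $B$. Their minimax expected excess risk for~\eqref{eq:erm}, for the worst loss and domain, is
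\[
\min\Big\{1,\ \frac{\sqrt d}{mr\eps}+\Psi(B)\Big\}
\]
up to a factor $O(\log^2(dn/\delta))$.
\end{theorem}
\begin{proof}
The lower bound combines Theorem~\ref{thm:lower} and Lemma~\ref{lem:bst}. For the upper bound, apply Theorem~\ref{thm:upper} with the largest admissible $T$ that fits the budget. If there is none, output any point of $\calC$.
\end{proof}

\begin{remark}[The cost of central accuracy]
Let $\alpha=\sqrt d/(mr\eps)\ll1$, and let $d$ exceed a sufficiently large fixed power of $m/\alpha$. Up to logarithmic factors, the budget that is necessary and sufficient for risk $\alpha$ is
\[
\min\big\{mr^2\eps^2,\ r\eps\sqrt{md}\big\}.
\]
The first term is the cost of compressed private SGD. That method is therefore optimal for $\alpha\ge1/\sqrt m$, and is improved upon below this threshold. One mean estimation with error $\alpha$ costs $\tilde O(d)$ bits per client. So below the threshold, learning costs $1/(\alpha\sqrt m)$ times as much as mean estimation.
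\end{remark}

\begin{theorem}[Smooth, strongly convex losses]\label{thm:strong}
There is an absolute constant $c_2$ with the following property. Let $m\ge2$, $\kappa\ge c_2m$ and $d\ge\kappa^{c_2}$. There is $\mu>0$ such that the following holds when each client has a quadratic on $\bbR^d$ with Hessian between $\mu I$ and $\kappa\mu I$, and $F$ is their average. Any protocol that achieves
\[
F(\hat\theta)-\min F\le\tfrac13\big(F(0)-\min F\big)
\]
with probability at least $2/3$ on every input uploads $\Omega(d\sqrt{m\kappa})$ bits in expectation on some input.
\end{theorem}
Accelerated finite-sum methods solve this task with $\tilde O(\sqrt{m\kappa})$ gradients~\cite{LZ}. Up to logarithmic factors, no protocol can therefore use less than one bit for each coordinate that those methods upload.

\subsection{Random Subspaces}
Both lower bounds follow from one statement. Let $e$ be the first standard basis vector.
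\begin{theorem}\label{thm:core}
There is an absolute constant $c$ with the following property. Let $m\ge2$ and $S\ge1$ be integers, and let $d\ge(mS)^c$ be a multiple of $m$. Put
\[
\Lambda=\lfloor md/128\rfloor,\qquad k_0=100S,\qquad K=8k_0 .
\]
Give the clients independent, uniformly random orthogonal projections $P_1,\dots,P_m$ of rank $d/m$ on $\bbR^d$. Let $\hat\theta\in\bbR^d$ be the output of a protocol that always uploads at most $S\Lambda$ bits. With probability at least $0.9$, both of the following hold.
\begin{enumerate}
\item[(i)] $\displaystyle\ip e{\hat\theta}\le\sqrt{mk_0}\cdot\frac1m\sum_i\|P_i\hat\theta\|+\frac{\|\hat\theta\|}{16\sqrt{k_0}}$.
\item[(ii)] There is $\theta^\circ$ with $\ip e{\theta^\circ}\ge0.7$, $\|\theta^\circ\|\le\sqrt K$, and $\|P_i\theta^\circ\|\le1/\sqrt{mK}$ for all $i$.
\end{enumerate}
\end{theorem}

\section{Communication Lower Bounds}\label{sec:lower}

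Sections~\ref{sec:queries}--\ref{sec:core} prove Theorem~\ref{thm:core}. By fixing the coins and padding, we may assume that the protocol is deterministic and uploads exactly $S\Lambda$ bits. We cut the transcript into $S$ \emph{phases} of $\Lambda$ bits, and write $\Pi_s$ for the first $s$ phases. Let $p=1/m$ and $L=\lfloor d^{3/4}\rfloor$.

We will define a chain of vectors starting from $e$, and bound the fraction of each link that the transcript reveals. A bound that lost a constant factor per link would need $d$ exponential in $K$. We avoid this with a recursion whose coefficients sum to one, so that errors only add.

\paragraph{Negligible terms.} Let $N=mS$. A random scalar, vector or matrix $X$ is \emph{negligible} if $\|X\|\le N^{O(1)}$ always and $\E\|X\|\le N^{O(1)}d^{-\Omega(1)}$. The implied constants are absolute and do not depend on $c$, which is chosen last. We write $X\approx Y$ if $X-Y$ is negligible, and $X\lesssim Y$ if $X\le Y+Z$ with $Z$ negligible. Negligibility is preserved by sums of $N^{O(1)}$ terms, by multiplication with quantities bounded by $N^{O(1)}$, and by taking a square root. The last two operations are nested only a bounded number of times below.

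\subsection{Queries and Disclosures}\label{sec:queries}
Let $P$ be one client's projection, and let $R$ be a $P$-invariant subspace on which $P$ is known. To \emph{query} a vector $h\notin R$ is to reveal
\begin{equation}\label{eq:query}
Pu=au+\sqrt{a(1-a)}\,z,\qquad\text{where }u=\frac{(I-R)h}{\|(I-R)h\|},\quad a=\|Pu\|^2 .
\end{equation}
Here $z$ is a unit vector orthogonal to $R$ and to $u$; we call it the \emph{innovation}. The known invariant subspace grows to $R+\spn(u,z)=R+\spn(h,Ph)$. If $h\in R$, the query does nothing, and we set $u=z=0$ and $a=p$. Queries are a device of the analysis; the protocol does not make them.

We will use the centered operator $A=(P-pI)/\sqrt{p(1-p)}$, which satisfies
\begin{equation}\label{eq:A}
\|A\|\le\sqrt m,\qquad A^2=I+\frac{1-2p}{\sqrt{p(1-p)}}A,\qquad
Au=\frac{(a-p)u+\sqrt{a(1-a)}\,z}{\sqrt{p(1-p)}}.
\end{equation}

\begin{defn}[Disclosure]
A \emph{disclosure} is a random variable $Z$, jointly distributed with $P$, that specifies a $P$-invariant subspace $R$ and the restriction $P|_R$. We require that $\dim R\le d/(2m)$ and that $P|_R$ has rank $\frac12\dim R$. Let $\mu_Z$ be the law of a projection of rank $d/m$ that agrees with $P$ on $R$ and is uniformly random on $R^\perp$. The \emph{deficiency} of $Z$ is
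\[
\Def(Z)=\E\,D\big(\mathrm{law}(P\mid Z)\,\|\,\mu_Z\big)\ \ge0 .
\]
A disclosure \emph{extends} $Z$ if it determines $Z$ and its subspace contains $R$.
\end{defn}

Consider a query $h\notin R$ determined by $Z$. By rotation invariance, under $\mu_Z$ the innovation is uniform on the unit sphere of $(R+\spn u)^\perp$. The variable $a$ is Beta distributed, with parameters summing to $(d-\dim R)/2$ and with mean within $\dim R/d$ of $p$. Given the answer, $P$ is again uniform on the complement of the new subspace. The chain rule for relative entropy thus gives two rules.
\begin{itemize}
\item[(D1)] Appending a random variable $M$ to $Z$ increases the deficiency by $I(P;M\mid Z)$.
\item[(D2)] Making a query decreases the deficiency by its \emph{surprise}. This is the expected relative entropy of the law of the answer given $Z$, with respect to its law under $\mu_Z$.
\end{itemize}
The next lemma says that after a small subspace has been disclosed, answers can be surprising only to the extent that new information is supplied.

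\begin{lemma}[Regular extension]\label{lem:regular}
Let $Z^0$ be a disclosure with deficiency at most $N^{O(1)}d$ and subspace dimension at most $N^{O(1)}d^{1/4}$. It has an extension $Z$, obeying bounds of the same form, with the following property.

Append any random variable $M$ to $Z$, and then make two queries, each determined by what has been disclosed before it. For either query, and any subspace $W$ of dimension at most $2L$ that is determined before that query,
\[
\E\|Wz\|^2\lesssim\frac8d\,I(P;M\mid Z),\qquad \E(a-p)^2\lesssim\frac8d\,I(P;M\mid Z).
\]
\end{lemma}
\begin{proof}
Let $\varphi(j)$ be the infimum of the deficiency over all extensions of $Z^0$, on any probability space, that add at most $4j$ dimensions. Then $\varphi$ is nonincreasing and $0\le\varphi\le\Def(Z^0)$. So for $J=\lceil d^{1/4}\rceil$ there is $j<J$ with $\varphi(j)-\varphi(j+1)\le\Def(Z^0)/J$. Choose an extension $Z$ that adds at most $4j$ dimensions and has $\Def(Z)\le\varphi(j)+1$.

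After $M$ is appended and two queries are made, the deficiency is at least $\varphi(j+1)$. By (D1) and (D2), the two surprises sum to at most
\[
I(P;M\mid Z)+1+\Def(Z^0)/J .
\]
If a query has surprise $\sigma$, then~\eqref{eq:dv} and~\eqref{eq:mgf}, applied conditionally, give
\[
\E\|Wz\|^2\le\frac8d(\sigma+L),\qquad \E(a-p)^2\le\frac8d(\sigma+1)+2\,\E\Big(\frac{\dim R}d\Big)^2 .
\]
Since $\Def(Z^0)/(Jd)$, $L/d$ and $\dim R/d$ are negligible, the lemma follows.
\end{proof}

\subsection{The Chain}
Start from $R_i^0=\{0\}$ and $h_i^0=e$ for every client $i$. For $k=0,\dots,K-1$, query $h_i^k$ to $P_i$, starting from the subspace $R_i^k$. Call the resulting quantities $u_i^k$, $a_i^k$, $z_i^{k+1}$ and $R_i^{k+1}$, and set
\[
h_i^{k+1}=\frac1{\sqrt{m-1}}\sum_{j\ne i}z_j^{k+1},\qquad
x^{k+1}=\frac1{\sqrt m}\sum_jz_j^{k+1}.
\]
Almost surely $h_i^k\notin R_i^k$. Let $\calF_k$ consist of all clients' answers in steps $0,\dots,k-1$. It determines every $z_i^k$ and $h_i^k$.

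By induction on $k$, the $P_i$ are independent given $\calF_k$, and $\calF_k$ is a disclosure of $P_i$ with subspace $R_i^k$ and deficiency zero. For $k\ge1$, the vector $h_i^k$ is a function of $\calF_{k-1}$ and $P_{-i}=(P_j)_{j\neq i}$.

\begin{lemma}\label{lem:chain}
The Gram matrix of $e$ and all the $z_i^k$ differs negligibly from the identity. Moreover,
\[
a_i^k\approx p,\qquad u_i^k\approx h_i^k,\qquad z_i^{k+1}\approx A_ih_i^k .
\]
\end{lemma}
\begin{proof}
Given $\calF_k$, the $z_i^{k+1}$ are independent, and each is a uniform unit vector in a subspace of dimension at least $d/2$. So each off-diagonal Gram entry has second moment at most $2/d$. The Beta law gives $a_i^k\approx p$.

The subspace $R_i^k$ is spanned by $h_i^0,\dots,h_i^{k-1},z_i^1,\dots,z_i^k$. These vectors and $h_i^k$ are normalized sums over disjoint sets of the nearly orthonormal vectors above. Hence their Gram matrix also differs negligibly from the identity. This gives $R_i^kh_i^k\approx0$ and $\|h_i^k\|\approx1$, so $u_i^k\approx h_i^k$. The last claim follows from~\eqref{eq:A}.
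\end{proof}

\subsection{Progress in One Phase}
For $k\ge1$, we measure how much of link $k$ is known after $s$ phases by
\[
Y_k(s)=\sup_Q\ \frac1m\sum_i\E\|Qz_i^k\|^2\in[0,1].
\]
The supremum is over subspaces $Q$ of dimension at most $L$ that are determined by $(\calF_{k-1},\Pi_s)$.

\begin{lemma}\label{lem:phase}
For $1\le k<K$ and $0\le s<S$,
\[
Y_{k+1}(s+1)\lesssim\tfrac12Y_k(s)+\tfrac12Y_k(s+1).
\]
\end{lemma}
The proof splits $h_i^k$ into a part known before the phase, a part learned during it, and a part still unknown. The image of the first part under $A_i$ may be fully known. The image of the third is not known at all. The clients have enough bits to reveal only half of the image of the second.

\begin{proof}
Write $t=s+1$, and let $\calG_\tau=(\calF_{k-1},\Pi_\tau)$ for $\tau\in\{s,t\}$. By the rectangle property, the $P_j$ are independent given $\calG_\tau$.

\medskip\noindent\textbf{Step 1: the known subspaces.}
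Let $\calK_s$ be spanned, over all $j$, by the mean $\E[z_j^k\mid\calG_s]$ and by the eigenvectors of $\E[z_j^k(z_j^k)^{\mathsf T}\mid\calG_s]$ with eigenvalue above $d^{-1/2}$. Let $\calK_t$ be spanned by $\calK_s$ and the corresponding vectors for $\calG_t$. Both have dimension at most $2m(\sqrt d+1)\le L$.

Given $\calG_\tau$, the vectors $(I-\calK_\tau)z_j^k$ are independent and centered, with second-moment matrices at most $d^{-1/2}I$. Therefore
\begin{equation}\label{eq:V}
V_\tau:=\frac1m\sum_j\E\|(I-\calK_\tau)z_j^k\|^2
=\frac1m\sum_i\E\|(I-\calK_\tau)h_i^k\|^2
=\E\|(I-\calK_\tau)x^k\|^2,
\end{equation}
and $V_\tau\ge1-Y_k(\tau)$. Let $\Delta=\calK_t-\calK_s$, which is a projection. From $h_i^k=(\sqrt m\,x^k-z_i^k)/\sqrt{m-1}$ and~\eqref{eq:V},
\begin{equation}\label{eq:max}
\E\max_i\|\Delta h_i^k\|^2\le\frac2{m-1}\E\Big[m\|\Delta x^k\|^2+\sum_j\|\Delta z_j^k\|^2\Big]\le8(V_s-V_t).
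\end{equation}

In Steps 2--4 we fix a client $i$ and write $P=P_i$, $A=A_i$ and $h=h_i^k$. Put
\[
h_0=\calK_sh,\qquad h_1=\Delta h,\qquad y_\tau=(I-\calK_\tau)h .
\]
Then $h=h_0+y_s$, $\ y_s=h_1+y_t$, and $\E[y_\tau y_\tau^{\mathsf T}\mid\calG_\tau]\preceq d^{-1/2}I$.

\medskip\noindent\textbf{Step 2: the image of the unknown part is unknown.}
The disclosure $(\calG_s,Pu_i^{k-1})$ has subspace $R_i^k$. By (D1) and (D2), its deficiency is at most $S\Lambda$. Let $Z_s$ be its regular extension from Lemma~\ref{lem:regular}. Then let $Z_t$ be a regular extension of $(Z_s,\Pi_t)$, whose deficiency is at most $\Def(Z_s)+\Lambda$.

We generate each extension from $P$ and the disclosure it extends, using fresh randomness. By the rectangle property,
\begin{equation}\label{eq:indep}
(P,Z_\tau)\text{ is independent of }P_{-i}\text{ given }\calG_\tau .
\end{equation}
Let $R_\tau$ be the subspace of $Z_\tau$, and let $R'_\tau=R_\tau+\spn(h_0,Ph_0)$. Note that $R'_s\subseteq R'_t$. We claim that for $\tau\in\{s,t\}$, and for every subspace $U$ of dimension at most $2L$ determined by $(Z_\tau,P_{-i},Ph_0)$,
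\begin{equation}\label{eq:spread}
R'_\tau y_\tau\approx0\qquad\text{and}\qquad UAy_\tau\approx0 .
\end{equation}

To see this, consider the orthogonal complement of $\calK_\tau$ in $R_\tau+\calK_\tau$. It has dimension at most $\dim R_\tau\le N^{O(1)}d^{1/4}$, and by~\eqref{eq:indep} it is independent of $y_\tau$ given $\calG_\tau$. So the projection of $y_\tau$ onto $R_\tau+\calK_\tau$ has expected squared norm at most $N^{O(1)}d^{-1/4}$.

Now append $M=P_{-i}$ to $Z_\tau$. By~\eqref{eq:indep}, $I(P;M\mid Z_\tau)=0$. Query $h_0$. The direction $u$ of this query lies in $R_\tau+\calK_\tau$. By Lemma~\ref{lem:regular}, its innovation has negligible inner product with $y_\tau$. This proves $R'_\tau y_\tau\approx0$.

Next query $y_\tau$. For this second query Lemma~\ref{lem:regular} gives $a\approx p$ and $Uz\approx0$. By~\eqref{eq:A}, $UA(I-R'_\tau)y_\tau\approx0$. This completes the proof of~\eqref{eq:spread}.

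\medskip\noindent\textbf{Step 3: isolating the newly learned part.}
Let $Q$ be any subspace allowed in the definition of $Y_{k+1}(t)$, and put $W=Q+R'_s$. Since $(Z_s,P_{-i})$ determines $\calF_k$, the subspace $W$ is determined by $(Z_s,P_{-i},\Pi_t,Ph_0)$.

Apply~\eqref{eq:spread} at $\tau=t$ with $U=W+\spn(h_1,y_t)$, and at $\tau=s$ with $U=\spn(y_s)$. It shows that
\[
WAy_t,\qquad \ip{h_1}{Ay_t},\qquad \ip{y_t}{Ay_t},\qquad \ip{y_s}{Ay_s}
\]
are all negligible. Expanding $y_s=h_1+y_t$ gives $\ip{h_1}{Ah_1}\approx0$. Also $R'_sh_1=R'_sy_s-R'_sy_t\approx0$, so $v:=(I-R'_s)h_1\approx h_1$. With the formula for $A^2$ in~\eqref{eq:A}, we obtain
\begin{equation}\label{eq:norms}
\ip v{Av}\approx0,\qquad \|Av\|^2\approx\|h_1\|^2,\qquad \|Ay_s\|^2\approx\|y_s\|^2,\qquad WAy_s\approx WAv .
\end{equation}

Let $z$ be the innovation obtained by querying $h_1$ from the subspace $R'_s$. Then $Av=\beta\,v/\|v\|+\gamma z$ for some scalars $\beta,\gamma$; if $v=0$, both terms are zero. Here $\beta^2\le\|A\|\,|\ip v{Av}|\approx0$ and $\gamma^2\le\|Av\|^2$. Hence $\|WAv\|^2\lesssim\|h_1\|^2\|Wz\|^2$.

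We have $z_i^{k+1}\approx Ah$ by Lemma~\ref{lem:chain}, and $Ah_0\in W$. Together with~\eqref{eq:norms}, this gives
\begin{equation}\label{eq:step3}
\|(I-Q)z_i^{k+1}\|^2\ \ge\ \|(I-W)z_i^{k+1}\|^2\ \approx\ \|Ay_s\|^2-\|WAy_s\|^2\ \gtrsim\ \|y_s\|^2-\|h_1\|^2\|Wz\|^2 .
\end{equation}

\medskip\noindent\textbf{Step 4: charging the bits of the phase.}
Let $b_i$ be the number of bits that client $i$ uploads in phase $t$. Using fresh randomness, toss a coin $\chi\in\{0,1\}$ with mean $\|h_1\|^2/m\le1$. Let $M$ consist of $P_{-i}$, of $\chi$, and, only if $\chi=1$, of $\Pi_t$.

Given $\Pi_s$ and $P_{-i}$, the bits of client $i$ in this phase determine $\Pi_t$, and their possible values form a prefix-free set. By~\eqref{eq:indep} and the source coding bound,
\[
I(P;M\mid Z_s)\le H(M\mid Z_s,P_{-i})\le1+\E[\chi b_i].
\]
Append $M$ to $Z_s$, query $h_0$, and then query $\chi h_1$. Apply Lemma~\ref{lem:regular} to the second query, with the subspace $W$ if $\chi=1$ and $\{0\}$ otherwise. This gives $\E[\chi\|Wz\|^2]\lesssim\frac8d\E[\chi b_i]$. Averaging over the coin and multiplying by $m$,
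\begin{equation}\label{eq:step4}
\E\big[\|h_1\|^2\|Wz\|^2\big]\lesssim\frac8d\,\E\big[b_i\|\Delta h_i^k\|^2\big].
\end{equation}

\medskip\noindent\textbf{Step 5: averaging over clients.}
Since $\sum_ib_i=\Lambda\le md/128$, the bounds \eqref{eq:V}, \eqref{eq:max}, \eqref{eq:step3} and \eqref{eq:step4} give
\[
1-\frac1m\sum_i\E\|Qz_i^{k+1}\|^2\ \gtrsim\ V_s-\frac{8\Lambda}{md}\cdot8(V_s-V_t)\ \ge\ \frac{V_s+V_t}2 .
\]
The error is uniform in $Q$. Take the supremum over $Q$ and use $V_\tau\ge1-Y_k(\tau)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}\label{sec:core}
We have $Y_1(s)\le1$ and $Y_k(0)\le2L/d$. Let $\rho\approx0$ bound both $2L/d$ and the error in Lemma~\ref{lem:phase}. Induction on $k$ gives
\[
Y_k(s)\le2^s(3/4)^{k-1}+k\rho .
\]
In particular, $Y_{k_0}(S)\lesssim10^{-12S}$.

Let $Q$ be spanned by $\hat\theta$ and the $m$ vectors $\E[z_j^{k_0}\mid\calF_{k_0-1},\Pi_S]$. We have $\E\|x^{k_0}\|^2=1$, and the computation in~\eqref{eq:V} applies to $I-Q$. Hence
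\[
\E\|Qx^{k_0}\|^2=\frac1m\sum_j\E\|Qz_j^{k_0}\|^2\lesssim10^{-12S}.
\]
For $c$ large, Markov's inequality shows that with probability at least $0.99$,
\begin{equation}\label{eq:far}
|\ip{x^{k_0}}{\hat\theta}|\le\|\hat\theta\|/(32\sqrt{k_0}).
\end{equation}

On the plane $\spn(u_i^k,z_i^{k+1})$, the operator $P_i$ is the projection onto
\[
w_i^k=\sqrt{a_i^k}\,u_i^k+\sqrt{1-a_i^k}\,z_i^{k+1}\ \approx\ \sqrt p\,h_i^k+\sqrt{1-p}\,z_i^{k+1}.
\]
For each $i$, the vectors $w_i^0,\dots,w_i^{K-1}$ are orthonormal and lie in the range of $P_i$.

\emph{Part (i).} Summing over clients gives
\[
\frac1{\sqrt m}\sum_iw_i^0\approx e+\sqrt{1-p}\,x^1,\qquad
\frac1{\sqrt m}\sum_iw_i^k\approx\sqrt{1-p}\,(x^k+x^{k+1})\quad(k\ge1).
\]
The alternating sum telescopes, and $k_0$ is even, so
\[
e\approx\frac1{\sqrt m}\sum_i\sum_{k<k_0}(-1)^kw_i^k+\sqrt{1-p}\,x^{k_0}.
\]
The inner sum has norm $\sqrt{k_0}$ and lies in the range of $P_i$. Take the inner product with $\hat\theta$ and use~\eqref{eq:far}. This gives (i) whenever the negligible error has norm at most $1/(32\sqrt{k_0})$.

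\emph{Part (ii).} Set $x^0=\sqrt{1-p}\,e$ and $z_i^0=w_i^{-1}=0$. Then $x^k=\sqrt{1-p}\,h_i^k+\sqrt p\,z_i^k$ for all $k\ge0$, and therefore
\[
P_ix^k\approx\sqrt{p(1-p)}\,(w_i^k+w_i^{k-1}).
\]
Let $\theta^\circ=\sum_{k=0}^{K-1}(-1)^k(1-k/K)\,x^k$. Consecutive coefficients sum to $\pm1/K$, so
\[
\|P_i\theta^\circ\|^2\approx\frac{1-p}{mK},\qquad
\ip e{\theta^\circ}\approx\sqrt{1-p}\ge0.707,\qquad
\|\theta^\circ\|^2\approx\sum_{k<K}\Big(1-\frac kK\Big)^2\le\frac K2 .
\]
Each inequality required in (i) and (ii) has slack at least $N^{-O(1)}$. For $c$ large, with probability at least $0.99$, all the negligible errors are below their slack. \qed

\subsection{Lipschitz Losses: Proof of Theorem~\ref{thm:lower}}
We may assume that $m$ divides $d$, by ignoring fewer than $m$ coordinates. Let $S=\lceil2mB/\Lambda\rceil=O(1+B/d)$. For $c_1$ large, Theorem~\ref{thm:core} applies. Give client $i$ a dataset of $r$ copies of $P_i$, and use the loss
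\[
f(\theta;P)=\frac12\Big(\|P\theta\|-\frac{\ip e\theta}{\sqrt{mk_0}}\Big),
\]
which is convex and $1$-Lipschitz.

The protocol exceeds $S\Lambda$ bits with probability at most $1/2$. Apply Theorem~\ref{thm:core} to its truncation at $S\Lambda$ bits. It follows that (i) and (ii) hold for the original output with probability at least $0.4$. On this event, since $\|\hat\theta\|\le1$ and $K=8k_0$,
\[
2F(\hat\theta)\ge-\frac1{2K\sqrt m},\qquad
2F\big(\theta^\circ/\sqrt K\big)\le\frac{1-0.7\sqrt8}{K\sqrt m}\le-\frac{0.9}{K\sqrt m}.
\]
So the expected excess risk is $\Omega(1/(S\sqrt m))$. This proves the theorem for $B\ge d$, and it gives $\Omega(1/\sqrt m)$ for $B\le d$.

For $B<d$, let $m'=\max\{2,\lceil mB/d\rceil\}\le m$. Form $m'$ groups of $\lfloor m/m'\rfloor$ clients, and give the clients in each group identical data. The remaining clients, at most half of all, receive the zero loss. Treating each group as one client gives a protocol with $m'$ clients and budget $d$. By the previous paragraph, the excess risk is $\Omega(1/\sqrt{m'})=\Omega(\Psi(B))$. \qed

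\subsection{Quadratic Losses: Proof of Theorem~\ref{thm:strong}}
Again assume that $m$ divides $d$; any extra coordinates appear only in the term $\frac\mu2\|\theta\|^2$ below. Let $S=\lfloor\sqrt{(\kappa-1)/m}/800\rfloor\ge1$ and $\mu=1/(mK^2)$. Give client $i$ the loss
\[
\tfrac12\|P_i\theta\|^2+\tfrac\mu2\|\theta\|^2-\ip e\theta .
\]
Its condition number is $1+mK^2\le\kappa$. If (i) and (ii) hold, completing squares gives
\[
F(\hat\theta)\ge-\frac{mk_0}2-\frac1{512k_0\mu}=-\frac5{64}mK,\qquad
\min F\le\min_{\lambda\ge0}\Big(\frac{\lambda^2}{mK}-0.7\lambda\Big)=-0.1225\,mK,
\]
where the second bound evaluates $F$ at $\lambda\theta^\circ$. Since $F(0)=0$ and $5/64<\frac23\cdot0.1225$, the protocol then fails.

If its expected length were at most $S\Lambda/2$ on every input, truncation would show that it fails with probability at least $0.4>1/3$. Hence it needs more than $S\Lambda/2=\Omega(d\sqrt{m\kappa})$ bits. \qed

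\section{Optimization: Privacy, Convergence, and Communication Analyses}\label{sec:upper}

We now prove Theorem~\ref{thm:upper}. The notation of this section is independent of Section~\ref{sec:lower}. Index the data points by $\ell\in[n]$, and let $f_\ell$ be their losses. For $v=(v_\ell)_{\ell\in[n]}$ with $v_\ell\in\bbR^d$, write $\bar v=\frac1n\sum_\ell v_\ell$ and $\|v\|^2=\frac1n\sum_\ell\|v_\ell\|^2$.

\subsection{The Mean Estimator and the Protocol}
The estimator $\Est_{\nu,\lambda}(v)$ works as follows. For each coordinate $j$ and each sign, client $i$ draws an independent Poisson count with mean
\[
\frac\lambda m+\frac\nu n\sum_{\ell\text{ held by }i}\max\{\pm v_{\ell j},0\}.
\]
The server learns the totals $N_{j,\pm}$ over all clients, and outputs the vector with coordinates $(N_{j,+}-N_{j,-})/\nu$. There are two ways to deliver the totals. In the \emph{unary} implementation, a client sends as many copies of the message $(j,\pm)$ as its count. In the \emph{binary} implementation, the counts are summed using Lemma~\ref{lem:ikos}.

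\begin{lemma}\label{lem:est}
The estimator is unbiased for $\bar v$, with mean squared error at most $2\lambda d/\nu^2+\sqrt d\,\|v\|/\nu$. The totals sum to at most $2\lambda d+\nu\sqrt d\,\|v\|$ in expectation. If all $\|v_\ell\|\le2$ and $4q\nu\le n\lambda$, then changing one $v_\ell$ changes the law of the totals by at most $22q\nu^2/(n^2\lambda)$ in R\'enyi divergence of order $q$.
\end{lemma}
\begin{proof}
The totals are independent Poisson variables, and their means sum to $2\lambda d+\frac\nu n\sum_\ell\|v_\ell\|_1$. This gives the first two claims.

For neighboring inputs, the mean vectors $\mu,\mu'$ have entries at least $\lambda$, and $\|\mu-\mu'\|\le4\nu/n$. So each entry has relative change $x=\mu_j/\mu'_j-1$ with $|x|\le1/q$. By Taylor's theorem, its contribution to the divergence is
\[
\frac{\mu_j'\big((1+x)^q-1-qx\big)}{q-1}\le1.36\,q\mu_j'x^2\le1.36\,q\,\frac{(\mu_j-\mu'_j)^2}\lambda .
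\]
Summing over the entries completes the proof.
\end{proof}

Let $\omega=4\lceil\sqrt m\rceil$. If $T<\omega$, we run $T^2$ steps of projected SGD with averaging, using the unary $\Est_{\sqrt d,1}$ on the subgradients. By Lemma~\ref{lem:est}, each step has variance at most $3$ and uses at most $3d$ messages in expectation. This gives risk $O(1/T)$ and budget $O(dT^2\log(2d)/m)$. The R\'enyi divergences total at most $22qdT^2/n^2$, so privacy follows as in Section~\ref{sec:privacy}.

From now on $T\ge\omega$. We round $T$ down to a multiple of $\omega$ and run Algorithm~\ref{alg}. It keeps a dual vector for each data point, stored at the client that holds the point. The conjugate $f_\ell^*$ is finite only on the unit ball, so every dual vector has norm at most $1$. We first analyze the algorithm with exact totals, and account for the binary implementation in Section~\ref{sec:comm}.

\begin{algorithm}[h]
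\caption{Anchored primal--dual method in the shuffled model}\label{alg}
\begin{algorithmic}[1]
\State Fix $\theta_0\in\calC$, and let $y_{0,\ell}\in\partial f_\ell(\theta_0)$ for each $\ell$.
\For{$t=0,\dots,T-1$}
\If{$\omega$ divides $t$} \Comment{a new epoch}
\State $(\tilde\theta,\tilde y)\gets$ the average of $(\theta_u,y_u)$ over $t-\omega<u\le t$, or $(\theta_0,y_0)$ if $t=0$
\State $\tilde g\gets\Est_{d\omega T,\,d\omega T}(\tilde y)$ \Comment{binary}
\EndIf
\State $g_t\gets\tilde g+\Est_{\sqrt{d\omega T},\,\omega}(y_t-\tilde y)$ \Comment{unary}
\State Server broadcasts $\theta_{t+1}\gets\mathrm{Proj}_\calC\big((1-\frac1\omega)\theta_t+\frac1\omega\tilde\theta-\frac14g_t\big)$
\State Clients set $y_{t+1,\ell}\gets\mathrm{prox}_{f_\ell^*/4}\big((1-\frac1\omega)y_{t,\ell}+\frac1\omega\tilde y_\ell+\frac14(2\theta_{t+1}-\theta_t)\big)$
\EndFor
\State \textbf{Output:} $\hat\theta=\frac1T\sum_{t=1}^T\theta_t$
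\end{algorithmic}
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:upper}: Privacy}\label{sec:privacy}
Given the earlier totals, $y_{t,\ell}$ and $\tilde y_\ell$ depend only on data point $\ell$. Every call satisfies $\nu/\lambda\le\sqrt d\,T\le n/(10q)$, so Lemma~\ref{lem:est} applies. The $T$ unary calls and the $T/\omega$ binary calls have total R\'enyi divergence at most
\[
T\cdot\frac{22qdT}{n^2}+\frac T\omega\cdot\frac{22qd\omega T}{n^2}=\frac{44qdT^2}{n^2}\le\frac{0.44}q\le\frac\eps2 .
\]
By Lemma~\ref{lem:rdp}, the sequence of totals is $(\eps,\delta/2)$-DP.

\subsection{Proof of Theorem~\ref{thm:upper}: Convergence}
Let $\mathcal L(\theta,y)=\ip{\bar y}\theta-\frac1n\sum_\ell f_\ell^*(y_\ell)$, so that $F(\theta)=\max_y\mathcal L(\theta,y)$. Fix a minimizer $\theta^*$ of~\eqref{eq:erm}, and let $y$ be any point at which $\mathcal L$ is finite. Write $X_t=(\theta_t,y_t)$ and $\tilde X=(\tilde\theta,\tilde y)$. Let $D_t$ and $\tilde D$ be their squared distances from $(\theta^*,y)$. Put
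\[
\Gamma_t=\mathcal L(\theta_t,y)-\mathcal L(\theta^*,y_t),\qquad
\beta_t=\ip{\theta_t-\theta^*}{\bar y_t-\bar y},\qquad
V_t=\|y_t-\tilde y\|^2 .
\]
Write $g_t=\bar y_t+\xi+\zeta_t$, where $\xi$ and $\zeta_t$ are the errors of the binary and unary calls. Each is centered given the history before its call. By Lemma~\ref{lem:est},
\begin{equation}\label{eq:noise}
\E\|\xi\|^2\le\frac3{\omega T},\qquad
\E\|\zeta_t\|^2\le\frac2T+\E\sqrt{\frac{V_t}{\omega T}}\le\frac3T+\frac{\E V_t}\omega .
\end{equation}

Adding the optimality conditions of the projection and of the proximal steps gives
\begin{align*}
&\tfrac12\Big[\ip{g_t}{\theta_{t+1}-\theta^*}-\ip{2\theta_{t+1}-\theta_t}{\bar y_{t+1}-\bar y}+\tfrac1n\sum_\ell\big(f^*_\ell(y_{t+1,\ell})-f^*_\ell(y_\ell)\big)\Big]\\
&\qquad\le\Big(1-\frac1\omega\Big)\big(D_t-D_{t+1}-\|X_{t+1}-X_t\|^2\big)+\frac1\omega\big(\tilde D-D_{t+1}-\|X_{t+1}-\tilde X\|^2\big).
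\end{align*}
The bracket equals
\[
\Gamma_{t+1}+\beta_t-\beta_{t+1}-\ip{\theta_{t+1}-\theta_t}{\bar y_{t+1}-\bar y_t}+\ip{\xi+\zeta_t}{\theta_{t+1}-\theta^*}.
\]
Now use $\omega\ge4$ and the four inequalities
\begin{align*}
\tfrac12\ip{\theta_{t+1}-\theta_t}{\bar y_{t+1}-\bar y_t}&\le\tfrac14\|X_{t+1}-X_t\|^2,\\
-\tfrac12\ip{\zeta_t}{\theta_{t+1}-\theta_t}&\le\tfrac12\|\theta_{t+1}-\theta_t\|^2+\tfrac18\|\zeta_t\|^2,\\
-\tfrac12\ip\xi{\theta_{t+1}-\tilde\theta}&\le\tfrac1\omega\|\theta_{t+1}-\tilde\theta\|^2+\tfrac\omega{16}\|\xi\|^2,\\
\tfrac1{2\omega}V_t&\le\tfrac12\|y_{t+1}-y_t\|^2+\tfrac1\omega\|y_{t+1}-\tilde y\|^2 .
\end{align*}
They yield
\begin{align*}
\frac{\Gamma_{t+1}}2+\frac{V_t}{2\omega}\le{}&\Big(1-\frac1\omega\Big)(D_t-D_{t+1})+\frac{\tilde D-D_{t+1}}\omega+\frac{\beta_{t+1}-\beta_t}2\\
&+\frac{\|\zeta_t\|^2}8+\frac{\omega\|\xi\|^2}{16}-\frac12\ip{\zeta_t}{\theta_t-\theta^*}-\frac12\ip\xi{\tilde\theta-\theta^*}.
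\end{align*}

Sum over $t$. By convexity, the value of $\tilde D$ in the next epoch is at most the average of $D_{t+1}$ over the current one. So all three terms on the first line telescope. As $D_t,\tilde D\le8$ and $|\beta_t|\le4$, they sum to at most $20$ for every $y$. The second line does not involve $y$, and its two inner products have mean zero.

Finally, $\sup_y\sum_{t=1}^T\Gamma_t\ge T(F(\hat\theta)-F(\theta^*))$. Take the supremum over $y$, then expectations, and apply~\eqref{eq:noise}:
\begin{equation}\label{eq:final}
\frac T2\,\E\big[F(\hat\theta)-F(\theta^*)\big]+\frac3{8\omega}\sum_{t<T}\E V_t\le21 .
\end{equation}
The expected excess risk is therefore at most $42/T$.

\subsection{Proof of Theorem~\ref{thm:upper}: Communication}\label{sec:comm}
Given the history, the unary call at step $t$ uses at most $2\omega d+d\sqrt{\omega TV_t}\le3\omega d+dTV_t$ messages in expectation. By~\eqref{eq:final}, $\sum_t\E V_t\le56\,\omega$. So these calls use at most $59\,\omega dT$ messages in expectation, each of $O(\log d)$ bits. Marking the end of each client's list adds $O(mT)=O(dT)$ bits. The cost per client is $O(dT\log(d)/\sqrt m)$.

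The binary calls produce $2dT/\omega$ totals, each with mean at most $2d\omega T$. We compute them modulo $4d^2T^4$ using Lemma~\ref{lem:ikos}, with total variation error $\delta/8$ over all of them. The server's view is then within $\delta/8$ of a post-processing of the exact totals. Since $\eps\le1$, it is $(\eps,\delta)$-DP.

By Markov's inequality, some total wraps around with probability at most $T^{-2}$. This adds $O(T^{-2})$ to the risk and, since $V_t\le4$, adds $O(d)$ to the expected number of messages. The binary calls cost $O((dT/\omega)\log^2(dT/\delta))$ bits per client. As $\omega=\Theta(\sqrt m)$ and $T\ge\omega$, Theorem~\ref{thm:upper} follows. \qed

\section{Discussion}\label{sec:disc}
We have determined, up to logarithmic factors, the trade-off between privacy, uploaded bits and accuracy for Euclidean Lipschitz convex losses in high dimension. Privacy and communication contribute separate terms. Once the target risk $\alpha$ is below $1/\sqrt m$, the cost of communication is set by optimization and no longer by mean estimation: the average client must upload about $1/(\alpha\sqrt m)$ bits per model parameter, whatever the protocol.

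Several questions remain open. We have not optimized the exponent $c_1$. Some condition on the dimension is necessary, because cutting-plane methods reach high accuracy with $\tilde O(d^2)$ bits per client. In the range covered here, a small privacy term requires many data points per client, so Theorem~\ref{thm:tradeoff} says nothing new about $r=1$. Our protocol uses proximal steps, and we have not counted downloads. Finally, the lower bound relies on rotation invariance, and the other $\ell_p$ geometries of~\cite{GDDKS} may need a different hard instance.

\begin{thebibliography}{99}\small
\bibitem{AM} A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. COLT, 2022.
\bibitem{AS} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
\bibitem{AFNNTZ} H. Asi, V. Feldman, J. Nelson, H. Nguyen, K. Talwar, and S. Zhou. Private vector mean estimation in the shuffle model: optimal rates require many messages. ICML, 2024.
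\bibitem{BBGN} B. Balle, J. Bell, A. Gasc\'on, and K. Nissim. Private summation in the multi-message shuffle model. CCS, 2020.
\bibitem{BST} R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.
\bibitem{Bol} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. Comm. Math. Phys., 2014.
\bibitem{BGMNW} M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
\bibitem{CJST} Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Variance reduction for matrix games. NeurIPS, 2019.
\bibitem{CP} A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vision, 2011.
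\bibitem{CKO} W.-N. Chen, P. Kairouz, and A. \"Ozg\"ur. Breaking the communication-privacy-accuracy trilemma. NeurIPS, 2020.
\bibitem{COK} W.-N. Chen, A. \"Ozg\"ur, and P. Kairouz. The Poisson binomial mechanism for unbiased federated learning with secure aggregation. ICML, 2022.
\bibitem{CSOK} W.-N. Chen, D. Song, A. \"Ozg\"ur, and P. Kairouz. Privacy amplification via compression. NeurIPS, 2023.
\bibitem{FT} V. Feldman and K. Talwar. Lossless compression of efficient private local randomizers. ICML, 2021.
\bibitem{GKMP} B. Ghazi, R. Kumar, P. Manurangsi, and R. Pagh. Private counting from anonymous messages. ICML, 2020.
\bibitem{GDDKS} A. M. Girgis, D. Data, S. Diggavi, P. Kairouz, and A. T. Suresh. Shuffled model of federated learning: privacy, communication, and accuracy trade-offs. arXiv:2008.07180, 2020.
\bibitem{GD} A. M. Girgis and S. Diggavi. Multi-message shuffled privacy in federated learning. IEEE J. Sel. Areas Inf. Theory, 2024.
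\bibitem{GPW} M. G\"o\"os, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.
\bibitem{HHY} Y. He, X. Huang, and K. Yuan. Unbiased compression saves communication in distributed optimization: when and how much? NeurIPS, 2023.
\bibitem{IKOS} Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Cryptography from anonymity. FOCS, 2006.
\bibitem{KA} J. Korhonen and D. Alistarh. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.
\bibitem{LZ} G. Lan and Y. Zhou. An optimal randomized incremental gradient method. Math. Program., 2018.
\bibitem{LKQR} Z. Li, D. Kovalev, X. Qian, and P. Richt\'arik. Acceleration for compressed gradient descent in distributed and federated optimization. ICML, 2020.
\bibitem{MA} O. Marchal and J. Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. Electron. Commun. Probab., 2017.
\bibitem{MT} P. Mayekar and H. Tyagi. Limits on gradient compression for stochastic optimization. ISIT, 2020.
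\bibitem{Mir} I. Mironov. R\'enyi differential privacy. CSF, 2017.
\bibitem{Nes} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{SPCZ} S. Salgia, N. Pavlovic, Y. Chi, and Q. Zhao. Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization. arXiv:2501.03222, 2025.
\bibitem{TL} J. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.
\bibitem{Unr} D. Unruh. Random oracles and auxiliary input. CRYPTO, 2007.
\bibitem{VWW} S. Vempala, R. Wang, and D. Woodruff. The communication complexity of optimization. SODA, 2020.
\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
\end{thebibliography}

\end{document}
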